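\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MM}{MM}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\deff}{d_{\mathrm{eff}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{The Nystr{\"o}m Method Beyond Low Rank:\\ Subquadratic Time for Every Sum-Product Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that approximate kernel ridge regression takes \emph{truly subquadratic time}, on every dataset, for every kernel assembled from scalar features by the three standard closure rules: sums, products, and linear combinations over the parts of an object. The class includes string, tree, graph-walk, signature and polynomial convolutional kernels. For a normalized kernel and constant $\lambda,\epsilon$, we build and apply $(1\pm\epsilon)$ spectral approximations to $\bv K+\lambda\bv I$ and its inverse in $O(n^{1.864})$ time, up to factors polynomial in the size and degree of the program defining the kernel. The bound improves to $O(n^{1.626})$ if the program never multiplies two intermediate kernels. Nothing is assumed about the effective dimension. In this setting, low-rank methods and methods that only evaluate the kernel need $\Omega(n^2)$ time. The key fact is that landmarks sampled by the ridge leverage scores of $\bv K$ are also good landmarks for every intermediate kernel in the program. Conversely, under SETH, allowing a single subtraction makes the problem essentially quadratic.
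\end{abstract}

\section{Introduction}
Kernel methods let a linear learning algorithm work with any data that comes with a positive semidefinite (PSD) similarity function. Much of their appeal lies in how easily such functions are built. Sums and products of kernels are kernels, and a kernel on the \emph{parts} of objects can be summed to give a kernel on whole objects \cite{Hau99}. Short dynamic programs made from these rules compare strings \cite{LSS02}, trees \cite{CD01}, graphs \cite{GFW03} and time series \cite{KO19} in feature spaces of exponential dimension.

The difficulty is the number of comparisons. For $n$ data points the kernel matrix $\bv K$ has $n^2$ entries, and the program is run once for each of them.

\subsection{Kernel approximation}
For regression with ridge parameter $\lambda$, the usual goal \cite{AKM17} is a matrix $\tilde{\bv K}$ that is cheap to use and satisfies
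\begin{align}\label{eq:goal}
(1-\epsilon)(\bv K+\lambda\bv I)\preceq\tilde{\bv K}+\lambda\bv I\preceq(1+\epsilon)(\bv K+\lambda\bv I).
\end{align}
Musco and Musco \cite{MM17}, building on \cite{WS01,AM15}, achieve this for every kernel by Nystr\"om approximation with recursively sampled landmarks. For constant $\epsilon$ they use $\tilde O(n\deff^\lambda)$ kernel evaluations, where $\deff^\lambda=\tr(\bv K(\bv K+\lambda\bv I)^{-1})$ is the effective dimension. Fern\'andez, Woodruff and Yasuda prove a nearly matching query lower bound for regression \cite{FWY19}. Random features and tensor sketches give other low-rank approximations for particular kernel families \cite{RR07,DFGS17,AKK20,MS22}.

All of these methods need $\deff^\lambda\ll n$. For a kernel with unit diagonal, the only general bound is $\deff^\lambda\le\min\{n,n/\lambda\}$. This gives no saving when $\lambda$ is a constant, as it is in Gaussian process regression with fixed noise variance. Two obstacles already appear at $\bv K=\bv I$ and $\lambda=1$. For small $\epsilon$, any $\tilde{\bv K}$ satisfying \eqref{eq:goal} has rank $n$. And detecting whether two of the points coincide takes $\Omega(n^2)$ kernel evaluations.

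Work that avoids low rank has mostly relied on Euclidean geometry. The fast Gauss transform \cite{GS91} is exponential in the dimension. In high dimension, density estimation gives fast products with \emph{nonnegative} vectors \cite{BIMW21,SSX25}, which is not enough to solve a linear system. For signed vectors, Indyk, Kapralov, Sheth and Wagner \cite{IKSW25} multiply by a Gaussian kernel matrix in $\tilde O(dn^{1.89}/\epsilon^2)$ time, assuming that its entries sum to $O(n)$. At very high precision, Gaussian kernel regression needs essentially quadratic time under the Strong Exponential Time Hypothesis (SETH) \cite{BIS17}. For string, tree and graph kernels with exponentially many features, we know of no earlier truly subquadratic algorithm that achieves \eqref{eq:goal} on all inputs.

\subsection{Our contributions}
We show that the rules that prove a kernel is PSD also give a subquadratic algorithm for it. We call a program built from these rules a \emph{kernel circuit} (Definition \ref{def:circuit}). Let $M=1+\tr(\bv K)/(\epsilon^2\lambda)$. Our main result, Theorem \ref{thm:main}, constructs and applies both a $\tilde{\bv K}$ satisfying \eqref{eq:goal} and an approximation to $(\bv K+\lambda\bv I)^{-1}$ in time
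\begin{align*}
(n+M)\cdot M^{0.864},
\end{align*}
up to logarithms and a fixed polynomial in the size, width and degree of the circuit. The exponent drops to $0.626$ for circuits that never multiply two intermediate kernels. Table \ref{tab:kernels} lists examples. The theorem gives relative error guarantees for ridge regression and Gaussian process prediction (Appendix \ref{app:learning}).

It is not enough that $\bv K$ is PSD and has a short arithmetic description. If the circuit may end with one subtraction, then \eqref{eq:goal} requires $n^{2-o(1)}$ time under SETH, even when $\bv K$ is promised to be PSD with unit diagonal (Theorem \ref{thm:hard}).

Our bounds count exact arithmetic operations and use fast rectangular matrix multiplication, so we make no claim about practical speed. When $\deff^\lambda$ is small, the algorithm of \cite{MM17} remains faster.

\begin{table}[h]
\small\centering
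\begin{tabular}{||l|c|c|c|c||}
\hline
Kernel & Parts ($p$ per point) & Size & Degree & Runtime\\
\hline\hline
Gapped subsequences of length $L$, $a$ letters & positions & $O(aL)$ & $1$ & $n^{1.626}$\\
Graph walks of length $L$, $a$ labels & vertices & $O(aL)$ & $1$ & $n^{1.626}$\\
Discrete signatures of level $L$ in $\R^d$ & time steps & $O(dL)$ & $1$ & $n^{1.626}$\\
Tensor trains, $L$ modes of size $a$ & bond indices & $O(aL)$ & $1$ & $n^{1.626}$\\
Degree $L$ polynomial in $\R^d$ & one & $O(dL)$ & $1$ & $n^{1.626}$\\
Gaussian in $\R^d$, any bandwidth & one & $\tilde O(d)$ & $1$ & $n^{1.626}$\\
\hline
Parse tree fragments, $a$ productions & nodes & $O(p^2+ap)$ & $p+1$ & $n^{1.864}$\\
Any kernel circuit & any & any & any & $n^{1.864}$\\
\hline
\end{tabular}
\caption{Time to solve ridge regression when $\tr(\bv K)=O(n)$ and $\lambda,\epsilon$ are constant, omitting factors polynomial in $p$, size, degree and $\log n$. The circuits are given in Appendix \ref{app:circuits}.}
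\label{tab:kernels}
\end{table}

\subsection{Paper outline}
Section \ref{sec:prelim} covers preliminaries. In Section \ref{sec:decomp} we apply Nystr\"om approximation at every gate of the circuit, with one shared set of $s$ landmarks. This expresses the error at the output exactly, as a sum of one PSD term per gate. Each term is an entrywise product of a local error $\bv Q_g$ and a \emph{context kernel} $\bv T_g$ that describes the rest of the circuit. Ignoring circuit parameters, $\bv Q_g$ has rank at most $s^2$. We prove that ridge leverage scores can only decrease in passing from $\bv K$ to a suitably weighted gate. It follows that the weighted $\bv Q_g$ has spectral norm about $n/s$.

In Section \ref{sec:algo} we replace each context by $q$ random features. This is a poor approximation of $\bv T_g$. But because $\bv Q_g$ has small norm, $q\approx n/s$ features suffice to approximate the \emph{product}. The result may have full rank, yet it can be applied to a vector by multiplying an $s^2\times n$ matrix with an $n\times q$ matrix. For $s=n^{1/3}$ this takes subquadratic time. Recursion on $\lambda$ then gives a solver at the same cost. Section \ref{sec:hard} proves the lower bound.

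Several ingredients are borrowed. We use the sampling theorem of \cite{MM17} as a black box. Contexts are the reverse-mode derivatives of Baur and Strassen \cite{BS83}. Sketching gate by gate with Hadamard transforms follows \cite{AC09,AKK20}. Removing a low-rank part and sampling the remainder is a familiar way to reduce variance \cite{MMMW21}. Splitting a tensor feature space in two so that fast matrix multiplication applies appears in \cite{NZ04,Val15}. Recursive preconditioning is due to the Laplacian solver literature \cite{ST14}, and multilevel preconditioners for ridge regression appear in \cite{DMY25,GD25}.

\section{Preliminaries}\label{sec:prelim}
We write $\circ$ for the entrywise product. By the Schur product theorem, $\bv 0\preceq\bv A\preceq\bv A'$ and $\bv 0\preceq\bv B\preceq\bv B'$ imply $\bv 0\preceq\bv A\circ\bv B\preceq\bv A'\circ\bv B'$.

Let $\MM(a,b,c)$ bound the cost of a matrix product with dimensions $a,b,c$ in any order. By \cite[Table 1]{ADV25},
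\begin{align}\label{eq:mm}
\MM(x,x^2,x)=O(x^{3.2501}),\quad \MM(x,x^{1.5},x)=O(x^{2.7947}),\quad \MM(x,x^{0.6},x)=O(x^{2.0924}),
\end{align}
and square products cost $O(x^{2.372})$. We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15} in the following form, obtained by conjugating with $\bv G^{+/2}$.

\begin{fact}\label{fact:bern}
Let $\bv X_1,\ldots,\bv X_k$ be independent $N\times N$ matrices with $\bv 0\preceq\bv X_j\preceq\beta\bv G$ and $\sum_j\E\bv X_j\preceq\bv G$. For $\eta\in(0,1)$, we have $-\eta\bv G\preceq\sum_j(\bv X_j-\E\bv X_j)\preceq\eta\bv G$ with probability at least $1-2Ne^{-\eta^2/(3\beta)}$.
\end{fact}

\subsection{Nystr\"om approximation}
The Nystr\"om approximation of a PSD matrix $\bv A$ with respect to $\bv S$ is $\bv A\langle\bv S\rangle=\bv{AS}(\bv S^T\bv{AS})^+\bv S^T\bv A$. If $\bv A=\bv{BB}^T$, it equals $\bv{BPB}^T$, where $\bv P$ projects onto the column span of $\bv B^T\bv S$. Hence $\bv 0\preceq\bv A\langle\bv S\rangle\preceq\bv A$ and $\bv A\langle\bv S\rangle\bv S=\bv{AS}$, and $\bv A\langle\bv S\rangle$ increases when the column span of $\bv S$ grows.

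If $\bv A$ is the Gram matrix of vectors $\bv b_j$, its $\mu$-ridge leverage scores are \cite[Section 3.1]{MM17}
\begin{align}\label{eq:lev}
l_i^\mu(\bv A)=\left(\bv A(\bv A+\mu\bv I)^{-1}\right)_{i,i}=\min_{\bv y}\ \norm{\bv y}_2^2+\frac1\mu\Big\|\bv b_i-\sum_jy_j\bv b_j\Big\|_2^2 .
\end{align}
Taking $\bv y=\bv 0$ gives $l_i^\mu(\bv A)\le\bv A_{i,i}/\mu$. We need the following form of \cite[Theorem 3]{MM17}.

\begin{theorem}[Ridge leverage score sampling]\label{thm:mm}
There is a universal constant $c$ with the following property. Let $\bv A\in\R^{N\times N}$ be PSD, and let $\bv S$ select each column $i$ independently with probability at least $\min\{1,c\,l_i^\mu(\bv A)\log(2N/\delta)\}$. Then $\bv A-\bv A\langle\bv S\rangle\preceq\mu\bv I$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Kernel circuits}
Each of the $n$ data points has $p$ parts, such as the positions in a string. We call $p$ the \emph{width}. Intermediate kernels compare parts, so they are $np\times np$ matrices indexed by pairs $(i,u)\in[n]\times[p]$. We write $\bv A[i,j]$ for the $p\times p$ block of points $i$ and $j$, and $\bv A[i]$ for $\bv A[i,i]$.

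\begin{definition}[Kernel circuit]\label{def:circuit}
A kernel circuit is a directed acyclic graph with a single output gate $o$. Each gate $g$ has a value $\bv K_g\in\R^{np\times np}$, computed from its children $a,b$ in one of four ways.
\begin{enumerate}
\item Input: $\bv K_g=\bv f_g\bv f_g^T$ for a given $\bv f_g\in\R^{np}$.
\item Sum: $\bv K_g=\bv K_a+\bv K_b$.
\item Mix: $\bv K_g=\bv L_g\bv K_a\bv L_g^T$ for a given block diagonal $\bv L_g$ with $p\times p$ blocks.
\item Product: $\bv K_g=\bv K_a\circ\bv K_b$. We call $a$ the left child and $b$ the right child.
\end{enumerate}
The circuit computes $\bv K\in\R^{n\times n}$ with $\bv K_{i,j}=(\bv K_o)_{(i,1),(j,1)}$. Its size is the number of gates. Inputs have degree $1$, a product adds the degrees of its children, and other gates take the maximum. The degree of the circuit is that of $o$.
\end{definition}

A mix replaces the feature vectors of a point's parts by linear combinations of them. The coefficients may depend on the point and may be negative. Rescaling, normalizing the diagonal, and multiplying by a rank one kernel are all mixes. A circuit with no product gates is \emph{product-free}.

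Every $\bv K_g$ is PSD, and $\bv K_g[i,j]$ is computed from the $[i,j]$ blocks of the children in $O(p^3)$ time. Throughout, $O^*(\cdot)$ hides a fixed polynomial in the size, width and degree, and in the logarithms of the other parameters.

A circuit is \emph{disjoint} if no gate lies at or below both children of a product gate. The next lemma is a construction of Malod and Portier \cite{MP08}.

\begin{lemma}\label{lem:disjoint}
A circuit of size $m_0$ and degree $\Delta$ can be converted into a disjoint circuit of size at most $m_0\Delta$ that computes the same matrix.
\end{lemma}
\begin{proof}
Make a copy $(g,t)$ of $g$ for each $0\le t\le\Delta-\deg g$. A sum or mix uses the copies of its children with the same $t$. A product uses $(a,t)$ and $(b,t+\deg a)$. By induction, every copy $(h,t')$ at or below $(g,t)$ has $t\le t'<t+\deg g$, which gives disjointness. Keep the copies at or below $(o,0)$.
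\end{proof}

From now on the circuit is disjoint and has size $m$. Disjointness makes every value an affine function of any single gate.

\begin{lemma}[Dependence on one gate]\label{lem:affine}
Take a disjoint circuit whose inputs may be arbitrary PSD matrices, and override the value of a gate $h$ by $\bv A$. Then each gate $g$ has value $\mathcal C_g(\bv A)+\bv R_g$, where $\bv R_g\succeq\bv 0$ does not depend on $\bv A$. The map $\mathcal C_g$ is linear and sends PSD matrices to PSD matrices. For each $i$, $\bv A[i]\preceq\bv A'[i]$ implies $\mathcal C_g(\bv A)[i]\preceq\mathcal C_g(\bv A')[i]$.
\end{lemma}
\begin{proof}
Let $\mathcal C_h$ be the identity, and let $\mathcal C_g=0$ for gates that do not depend on $h$. Otherwise set $\mathcal C_g=\mathcal C_a+\mathcal C_b$ at a sum and $\mathcal C_g(\bv A)=\bv L_g\mathcal C_a(\bv A)\bv L_g^T$ at a mix. At a product only one child, say $a$, depends on $h$, and we set $\mathcal C_g(\bv A)=\mathcal C_a(\bv A)\circ\bv K_b$. The $\bv R_g$ obey the same recursions, and each step preserves the stated properties.
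\end{proof}

\section{Nystr\"om approximation inside a circuit}\label{sec:decomp}
We now describe the error of a Nystr\"om approximation in terms of the circuit. We first need to measure how an error at one gate affects the output.

\subsection{Contexts}
For $np\times np$ matrices $\bv A$ and $\bv T$, define the $n\times n$ matrix
\begin{align*}
(\bv A\star\bv T)_{i,j}=\sum_{u,v\in[p]}\bv A_{(i,u),(j,v)}\bv T_{(i,u),(j,v)}.
\end{align*}
When $p=1$ this is the entrywise product. The operation is bilinear, and $\bv A\star\bv T$ is PSD if $\bv A$ and $\bv T$ are. For block diagonal $\bv L$,
\begin{align}\label{eq:adj}
(\bv A\circ\bv V)\star\bv T=\bv A\star(\bv T\circ\bv V),\qquad(\bv{LAL}^T)\star\bv T=\bv A\star(\bv L^T\bv{TL}).
\end{align}
If $\bv e\in\R^{np}$ indicates the first part of every point, then $\bv K=\bv K_o\star\bv{ee}^T$.

Suppose that each edge $a\to g$ into a product gate carries a PSD matrix $\bv V_{a\to g}$. We define \emph{contexts} from the output downward. Set $\bv T_o=\bv{ee}^T$, and for $a\ne o$ sum over the edges leaving $a$:
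\begin{align}\label{eq:context}
\bv T_a=\sum_{a\to g}\bv T_{a\to g},\qquad
\bv T_{a\to g}=\begin{cases}\bv T_g&g\text{ is a sum},\\ \bv L_g^T\bv T_g\bv L_g&g\text{ is a mix},\\ \bv T_g\circ\bv V_{a\to g}&g\text{ is a product}.\end{cases}
\end{align}

\begin{lemma}[Error propagation]\label{lem:prop}
Suppose that matrices $\bv E_g,\bv Q_g$ are such that $\bv E_g-\bv Q_g$ equals
\begin{align*}
\bv 0,\qquad\bv E_a+\bv E_b,\qquad\bv L_g\bv E_a\bv L_g^T,\qquad\bv E_a\circ\bv V_{a\to g}+\bv E_b\circ\bv V_{b\to g}
\end{align*}
at input, sum, mix and product gates respectively. Then $\bv E_o\star\bv{ee}^T=\sum_g\bv Q_g\star\bv T_g$.
\end{lemma}
\begin{proof}
By \eqref{eq:adj}, $\bv E_g\star\bv T_g=\bv Q_g\star\bv T_g+\sum_{a\to g}\bv E_a\star\bv T_{a\to g}$, with the sum over edges entering $g$. Add these equations over all $g$. By \eqref{eq:context} the last terms total $\sum_{a\ne o}\bv E_a\star\bv T_a$, which cancels everything on the left except $\bv E_o\star\bv T_o$.
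\end{proof}

The \emph{full contexts} $\bar{\bv T}_g$ are obtained by taking $\bv V_{a\to g}$ to be the value of the other child of $g$. Fix a gate $h$ and apply Lemma \ref{lem:prop} with $\bv E_g=\mathcal C_g(\bv K_h)$ from Lemma \ref{lem:affine}, with $\bv Q_h=\bv K_h$, and with all other $\bv Q_g=\bv 0$. Since $\mathcal C_o(\bv K_h)\preceq\bv K_o$, we get
\begin{align}\label{eq:dom}
\bv K_h\star\bar{\bv T}_h\preceq\bv K .
\end{align}
Let $\bv W_g$ be the block diagonal matrix with blocks $\bar{\bv T}_g[i]$. It appears only in the analysis. The next lemma shows that it is the right weighting for errors at $g$.

\begin{lemma}\label{lem:schur}
Let $\bv Q,\bv T,\bv W$ be PSD, with $\bv W$ block diagonal and $\bv T[i]\preceq c\bv W[i]$ for all $i$. Put $\bv Q'=\bv W^{1/2}\bv Q\bv W^{1/2}$ and $\bv T'=\bv W^{+/2}\bv T\bv W^{+/2}$. Then $\bv Q\star\bv T=\bv Q'\star\bv T'\preceq cp\norm{\bv Q'}_2\bv I$.
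\end{lemma}
\begin{proof}
The null space of $\bv W$ is spanned by vectors supported on single blocks. The quadratic form of $\bv T$ vanishes on these vectors, so they lie in the null space of $\bv T$. Thus $\bv T=\bv W^{1/2}\bv T'\bv W^{1/2}$, and \eqref{eq:adj} gives the equality. Next, $\bv Q'\star\bv T'\preceq\norm{\bv Q'}_2(\bv I\star\bv T')$, and $\bv I\star\bv T'$ is diagonal with entries $\tr(\bv T'[i])\le cp$.
\end{proof}

\subsection{Ridge leverage scores of a gate}
A point that is easy to reconstruct from the others in the final feature space has parts that are easy to reconstruct at every gate. This holds however much cancellation the mixes cause.

\begin{lemma}[Scores decrease inside a circuit]\label{lem:scores}
For every gate $g$, every $(i,u)\in[n]\times[p]$ and every $\mu>0$,
\begin{align*}
l^\mu_{(i,u)}\big(\bv W_g^{1/2}\bv K_g\bv W_g^{1/2}\big)\le l_i^\mu(\bv K).
\end{align*}
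\end{lemma}
\begin{proof}
Let $\bv A=\bv W_g^{1/2}\bv K_g\bv W_g^{1/2}$. By \eqref{eq:dom} and Lemma \ref{lem:schur}, $\bv K\succeq\bv A\star\bv T'$ for a PSD matrix $\bv T'$ whose block $\bv T'[i]$ is the projection $\bv P_i$ onto the range of $\bv W_g[i]$. Since $\bv A[i]=\bv P_i\bv A[i]\bv P_i$, adding $\bv I-\bv P_i$ to this block does not change $\bv A\star\bv T'$. So we may assume that $\bv T'[i]=\bv I$ for all $i$.

Write $\bv A$ and $\bv T'$ as the Gram matrices of vectors $\bv a_{jv}$ and $\bv t_{jv}$. For each $j$, the vectors $\bv t_{j1},\ldots,\bv t_{jp}$ are orthonormal. If $\bv K-\bv A\star\bv T'$ is the Gram matrix of vectors $\bv r_j$, then $\bv K$ is the Gram matrix of
\begin{align*}
\bv b_j=\Big(\sum_v\bv a_{jv}\otimes\bv t_{jv},\ \bv r_j\Big).
\end{align*}
Fix $(i,u)$. The linear map $(\bv a\otimes\bv t,\bv r)\mapsto\langle\bv t,\bv t_{iu}\rangle\bv a$ has norm at most $1$. It sends $\bv b_j$ to $\sum_v\langle\bv t_{jv},\bv t_{iu}\rangle\bv a_{jv}$, and in particular it sends $\bv b_i$ to $\bv a_{iu}$. Given $\bv y\in\R^n$, set $y'_{jv}=y_j\langle\bv t_{jv},\bv t_{iu}\rangle$. Then $\norm{\bv y'}_2\le\norm{\bv y}_2$ by Bessel's inequality, and
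\begin{align*}
\Big\|\bv a_{iu}-\sum_{j,v}y'_{jv}\bv a_{jv}\Big\|_2\le\Big\|\bv b_i-\sum_jy_j\bv b_j\Big\|_2.
\end{align*}
The lemma now follows from \eqref{eq:lev}.
\end{proof}

Given landmarks $\mathcal S\subseteq[n]$, let $\bv S$ select the columns $\mathcal S\times[p]$, and define
\begin{align*}
\bv N_g=\bv K_g\langle\bv S\rangle,\qquad\bv N=\bv N_o\star\bv{ee}^T.
\end{align*}

\begin{corollary}[One landmark set for all gates]\label{cor:land}
Let $\tau_i\ge l_i^\mu(\bv K)$ for all $i$. Mark each pair $(i,u)$ independently with probability at least $\min\{1,c\,\tau_i\log(2npm/\delta)\}$, and let $\mathcal S$ be the set of points with a marked part. With probability at least $1-\delta$,
\begin{align}\label{eq:small}
\bv W_g^{1/2}(\bv K_g-\bv N_g)\bv W_g^{1/2}\preceq\mu\bv I\qquad\text{for every gate }g.
\end{align}
Taking $g=o$, this implies $\bv K-\bv N\preceq\mu\bv I$.
\end{corollary}
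\begin{proof}
Let $\bv A=\bv W_g^{1/2}\bv K_g\bv W_g^{1/2}$. The matrix $\bv S$ selects all marked columns, so Lemma \ref{lem:scores} and Theorem \ref{thm:mm} give $\bv A-\bv A\langle\bv S\rangle\preceq\mu\bv I$ with probability $1-\delta/m$. Since $\bv W_g$ is block diagonal, the column span of $\bv W_g^{1/2}\bv S$ lies in that of $\bv S$. Therefore
$\bv A\langle\bv S\rangle=\bv W_g^{1/2}\,\bv K_g\langle\bv W_g^{1/2}\bv S\rangle\,\bv W_g^{1/2}\preceq\bv W_g^{1/2}\bv N_g\bv W_g^{1/2}$.
A union bound over gates finishes the proof.
\end{proof}

\subsection{An exact formula for the error}
Let $\bv K'_g$ be the result of applying gate $g$ to the Nystr\"om approximations of its children. Thus $\bv K'_g$ is $\bv K_g$ at an input, and otherwise it is $\bv N_a+\bv N_b$, $\bv L_g\bv N_a\bv L_g^T$ or $\bv N_a\circ\bv N_b$. The \emph{local error} is
\begin{align*}
\bv Q_g=\bv K'_g-\bv N_g .
\end{align*}
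For the rest of the paper, $\bv T_g$ denotes the contexts \eqref{eq:context} with $\bv V_{a\to g}=\bv K_b$ on the left edge of each product gate and $\bv V_{b\to g}=\bv N_a$ on its right edge.

\begin{lemma}[Error decomposition]\label{lem:decomp}
For any landmark set,
\begin{align*}
\bv K=\bv N+\sum_g\bv Q_g\star\bv T_g,\qquad\bv 0\preceq\bv Q_g\preceq\bv K_g-\bv N_g,\qquad\bv 0\preceq\bv T_g\preceq\bar{\bv T}_g .
\end{align*}
\end{lemma}
\begin{proof}
The identity is Lemma \ref{lem:prop} with $\bv E_g=\bv K_g-\bv N_g$. Indeed $\bv E_g-\bv Q_g=\bv K_g-\bv K_g'$, and at a product gate $\bv K_a\circ\bv K_b-\bv N_a\circ\bv N_b=\bv E_a\circ\bv K_b+\bv E_b\circ\bv N_a$.

Each $\bv N_a$ agrees with $\bv K_a$ on the blocks $[i,j]$ with $j\in\mathcal S$. Gates act block by block, so $\bv K'_g\bv S=\bv K_g\bv S$. Hence $\bv N_g=\bv K'_g\langle\bv S\rangle$. Since $\bv K'_g$ is PSD, this gives $\bv N_g\preceq\bv K'_g$. The inequalities $\bv K'_g\preceq\bv K_g$ and $\bv 0\preceq\bv T_g\preceq\bar{\bv T}_g$ follow from $\bv 0\preceq\bv N_a\preceq\bv K_a$, because every operation involved is monotone.
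\end{proof}

\section{Sketching contexts for subquadratic approximation}\label{sec:algo}
In Lemma \ref{lem:decomp} the local errors have low rank, but the contexts need not. We now reduce their rank by sampling.

The recursion \eqref{eq:context} is itself a circuit $\mathcal T$ with several outputs. It consists of the original gates, the input $\bv{ee}^T$, a fresh input with value $\bv N_a$ for each product gate, and at most two new gates per edge. So it has size $m'\le7m$.

The circuit $\mathcal T$ is disjoint. The only case to check is a new product $\bv T_g\circ\bv K_b$. Every gate at or below $\bv K_b$ is an original gate below $g$. An original gate below $\bv T_g$ lies at or below the right child of some product $g'$ for which $g$ is at or below the left child. Disjointness at $g'$ shows that these two sets do not meet.

\subsection{Sketching one gate}
Given a matrix $\bv F$ with $np$ rows, pad it with zero columns until the number of columns $w$ is a power of two. Define $\textsc{Flat}(\bv F)=\bv{FDH}$, where $\bv D$ is a diagonal matrix of random signs and $\bv H$ is the $\pm1$ Hadamard matrix. This takes $O(npw\log w)$ time. For $\bv z\in\R^{np}$, let $\bv z[i]\in\R^p$ be its $i^{\text{th}}$ block.

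\begin{lemma}\label{lem:flat}
For every $\bv D$, a uniformly random column $\bv z$ of $\textsc{Flat}(\bv F)$ has $\E\bv{zz}^T=\bv{FF}^T$. With probability at least $1-\delta$ over $\bv D$, every column satisfies $\bv z[i]\bv z[i]^T\preceq\rho\,(\bv{FF}^T)[i]$ for all $i$, where $\rho=2p\log(2npw/\delta)$.
\end{lemma}
\begin{proof}
The first claim follows from $\bv{HH}^T=w\bv I$. Let $\bv F_i$ consist of the $p$ rows of $\bv F$ for point $i$, and let $\bv P$ project onto their span. Then $\bv z[i]=\bv F_i\bv P\bs\xi$, where $\bs\xi$ is a column of $\bv{DH}$, so $\bv z[i]\bv z[i]^T\preceq\norm{\bv P\bs\xi}_2^2\,\bv F_i\bv F_i^T$. Each $\bs\xi$ is a uniformly random sign vector. Apply Hoeffding's inequality to its at most $p$ coordinates in an orthonormal basis of the span, and take a union bound over points and columns.
\end{proof}

We visit the gates $h$ of $\mathcal T$, children first, and give each a factor $\bv Y_h\in\R^{np\times k}$. Let $\bv A$ be the result of applying $h$ to the sketched values $\bv Y_a\bv Y_a^T$ and $\bv Y_b\bv Y_b^T$ of its children. We define a random vector $\bv z$ as follows.
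\begin{itemize}
\item If $h$ is not a product, then $\bv A=\bv{FF}^T$, where $\bv F$ is a factor of the input, or $[\bv Y_a,\bv Y_b]$, or $\bv L_h\bv Y_a$. Let $\bv z$ be a uniform column of $\textsc{Flat}(\bv F)$.
\item If $h$ is a product, let $\bv z=\bv z_a\circ\bv z_b$ for independent uniform columns of $\textsc{Flat}(\bv Y_a)$ and $\textsc{Flat}(\bv Y_b)$.
\end{itemize}
Fix signs for which Lemma \ref{lem:flat} succeeds. In both cases, using the Schur product theorem for the second,
\begin{align}\label{eq:sample}
\E\bv{zz}^T=\bv A\qquad\text{and}\qquad\bv z[i]\bv z[i]^T\preceq\rho^2\bv A[i]\ \text{ for all }i.
\end{align}

\subsection{The basic algorithm}
Algorithm \ref{alg:main} has two ridge parameters. Landmarks bring the error down to $\mu$, and sketching brings it from $\mu$ down to the target.

\begin{algorithm}[H]
\caption{\textsc{Circuit-Nystr\"om}}\label{alg:main}
{\bf input}: disjoint kernel circuit for $\bv K$, parameters $\lambda,\mu>0$ and $\epsilon,\delta\in(0,1)$, scores $\tau_i\ge l_i^\mu(\bv K)$\\
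{\bf output}: implicit representation of $\tilde{\bv K}$
\begin{algorithmic}[1]
\State Set $q:=1+\mu/(\epsilon^2\lambda)$, $\Lambda:=\log(4npmq/\delta)$ and $k:=\lceil C(mp\Lambda)^3q\rceil$, for a large constant $C$.
\State Mark each $(i,u)$ independently with probability $\min\{1,C\tau_i\Lambda\}$. Let $\mathcal S$ be the set of points with a marked part.
\State Compute the columns $\bv K_g\bv S$ for every gate, and form $\bv N_g$ and $\bv K'_g$ in factored form.
\State For each gate $h$ of $\mathcal T$, children first, draw the signs once, draw $k$ independent copies of $\bv z$, and set $\bv Y_h:=k^{-1/2}[\bv z_1,\ldots,\bv z_k]$.
\State \Return $\tilde{\bv K}:=\bv N+\sum_g\bv Q_g\star\tilde{\bv T}_g$, where $\tilde{\bv T}_g=\bv Y_h\bv Y_h^T$ for the gate $h$ that computes $\bv T_g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Spectral approximation]\label{thm:approx}
Let $s=1+\sum_i\tau_i$ and $q=1+\mu/(\epsilon^2\lambda)$. Let $r=s$ if the circuit is product-free and $r=s^2$ otherwise. With probability at least $1-\delta$, the following hold for Algorithm \ref{alg:main}.
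\begin{enumerate}
\item The matrix $\tilde{\bv K}$ is PSD, the matrix $\bv E=\bv K-\bv N$ satisfies $\bv 0\preceq\bv E\preceq\bv K$ and $\bv E\preceq\mu\bv I$, and
\begin{align}\label{eq:approx}
-\epsilon(\bv E+\lambda\bv I)\preceq\tilde{\bv K}-\bv K\preceq\epsilon(\bv E+\lambda\bv I).
\end{align}
In particular, \eqref{eq:goal} holds.
\item The algorithm runs in $O^*(n(r+q)+s^{2.372})$ time, and $\tilde{\bv K}$ can be applied to any vector in $O^*(\MM(r,n,q))$ time.
\end{enumerate}
\end{theorem}

The recursive algorithm of \cite[Theorem 7]{MM17} supplies scores with $s=\tilde O(1+\deff^\mu)$, at an additional cost of $O^*(ns^2)$. So the number of landmarks is governed by the effective dimension at $\mu$, which can be far smaller than that at $\lambda$. For our worst case bounds the scores $\tau_i=\bv K_{i,i}/\mu$ suffice.

\begin{proof}
\textbf{Accuracy.} Condition on \eqref{eq:small}, which by Corollary \ref{cor:land} fails with probability at most $\delta/4$. The claims about $\bv E$ follow, and $\tilde{\bv K}$ is a sum of PSD terms by Lemma \ref{lem:decomp}. Every matrix passed to \textsc{Flat} has $O(k+np)$ columns. So we may take $\rho=O(p(\Lambda+\log C))$ in \eqref{eq:sample}, with total failure probability $\delta/4$.

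We replace one gate at a time. Let $\bv T_g^{(t)}$ be the contexts when the first $t$ gates of $\mathcal T$ take their sketched values and the remaining gates are computed exactly from them. Put $\bv E^{(t)}=\sum_g\bv Q_g\star\bv T_g^{(t)}$. Then $\bv E^{(0)}=\bv E$ and $\bv E^{(m')}=\tilde{\bv K}-\bv N$. With $\eta=1/(2m')$, we show by induction on $t$ that
\begin{gather}
\bv T_g^{(t)}[i]\preceq(1+\eta)^t\,\bv W_g[i]\quad\text{for all }g,i,\label{eq:inv1}\\
(1-\epsilon\eta)(\bv E^{(t-1)}+\lambda\bv I)\preceq\bv E^{(t)}+\lambda\bv I\preceq(1+\epsilon\eta)(\bv E^{(t-1)}+\lambda\bv I).\label{eq:inv2}
\end{gather}
For $t=0$, \eqref{eq:inv1} follows from $\bv T_g\preceq\bar{\bv T}_g$.

Let $h$ be the $t^{\text{th}}$ gate. Condition on all earlier steps and on the signs at $h$. Regard the earlier gates as inputs, which preserves disjointness. The value of $h$ changes from $\bv A$ to $\tilde{\bv A}=\frac1k\sum_j\bv z_j\bv z_j^T$, so by Lemma \ref{lem:affine},
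\begin{align*}
\bv T_g^{(t-1)}=\mathcal C_g(\bv A)+\bv R_g,\qquad\bv T_g^{(t)}=\mathcal C_g(\tilde{\bv A})+\bv R_g .
\end{align*}
Apply Fact \ref{fact:bern} to each diagonal block, with $\bv G=\bv A[i]$ and $\beta=\rho^2/k$. This gives $\tilde{\bv A}[i]\preceq(1+\eta)\bv A[i]$ for all $i$, except with probability $2np\exp(-\eta^2k/(3\rho^2))$. Lemma \ref{lem:affine} then gives $\bv T_g^{(t)}[i]\preceq(1+\eta)\bv T_g^{(t-1)}[i]$, which proves \eqref{eq:inv1}.

For \eqref{eq:inv2}, consider the independent PSD matrices
\begin{align*}
\bv X_j=\frac1k\sum_g\bv Q_g\star\mathcal C_g(\bv z_j\bv z_j^T).
\end{align*}
They satisfy $\bv E^{(t)}-\bv E^{(t-1)}=\sum_j(\bv X_j-\E\bv X_j)$ and $\sum_j\E\bv X_j\preceq\bv E^{(t-1)}$. By \eqref{eq:sample}, Lemma \ref{lem:affine}, and \eqref{eq:inv1} for $t-1$,
\begin{align*}
\mathcal C_g(\bv z_j\bv z_j^T)[i]\preceq\rho^2\,\mathcal C_g(\bv A)[i]\preceq\rho^2\,\bv T_g^{(t-1)}[i]\preceq2\rho^2\,\bv W_g[i].
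\end{align*}
Lemma \ref{lem:decomp} and \eqref{eq:small} give $\norm{\bv W_g^{1/2}\bv Q_g\bv W_g^{1/2}}_2\le\mu$. So Lemma \ref{lem:schur} yields
\begin{align*}
\bv X_j\preceq\frac{2mp\rho^2\mu}{k}\bv I\preceq\frac{2mp\rho^2\mu}{k\lambda}\big(\bv E^{(t-1)}+\lambda\bv I\big).
\end{align*}
Fact \ref{fact:bern} now gives \eqref{eq:inv2}, except with probability $2n\exp(-\epsilon^2\eta^2k\lambda/(6mp\rho^2\mu))$.

For large $C$, both failure probabilities are at most $\delta/(8m')$. Finally, chain \eqref{eq:inv2} over all $t$. Since $(1+\epsilon\eta)^{m'}\le1+\epsilon$ and $(1-\epsilon\eta)^{m'}\ge1-\epsilon$, we obtain \eqref{eq:approx}.

\medskip\noindent\textbf{Construction time.} By a Chernoff bound, $|\mathcal S|=O^*(s)$ except with probability $\delta/4$. All of the $\bv K_g\bv S$ are obtained by running the circuit on $n|\mathcal S|$ pairs of points. Discarding dependent columns of $\bv S^T\bv K_g\bv S$ and inverting the remaining principal submatrix takes $O^*(s^{2.372})$ time \cite{IMH82}. This gives $\bv N_g=\bv{FUF}^T$, where $\bv F$ has $O^*(s)$ columns. Unless $g$ is a product, $\bv K'_g$ is a sum of at most two matrices of this form.

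If there are product gates, we also compute the explicit factors $\bv F\cdot\mathrm{chol}(\bv U)$ in $O^*(ns^2)$ time. These serve as the inputs $\bv N_a$ of $\mathcal T$. The row-wise Kronecker product of two of them is a factor of $\bv N_a\circ\bv N_b$ with $O^*(s^2)$ columns. Sketching takes $O^*(n(s+q))$ time.

\medskip\noindent\textbf{Multiplication time.} We have written $\tilde{\bv K}$ as a signed sum of $O(m)$ terms $(\bv{FUF}^T)\star(\bv{YY}^T)$. Here $\bv F$ has $O^*(r)$ columns, $\bv Y$ has $O^*(q)$ columns, and $\bv U$ is either the identity or has order at most $np$. Given $\bv y\in\R^n$, let $\bv D_{\bv y}$ be diagonal with entry $y_j$ at each $(j,v)$. Expanding the definition of $\star$,
\begin{align*}
\Big(\big((\bv{FUF}^T)\star(\bv{YY}^T)\big)\bv y\Big)_i=\sum_{u}\sum_{c}\big(\bv F\,\bv U\,(\bv F^T\bv D_{\bv y}\bv Y)\big)_{(i,u),c}\ \bv Y_{(i,u),c}.
\end{align*}
Evaluated from right to left, each matrix product costs $O^*(\MM(r,n,q))$.
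\end{proof}

For product-free circuits we can also match the additive spectral norm guarantee of \cite{MM17}.

\begin{corollary}[Additive error]\label{cor:add}
Let the circuit be product-free and let $M=1+\tr(\bv K)/\lambda$. With probability at least $1-\delta$ we can construct $\tilde{\bv K}$ with $\norm{\bv K-\tilde{\bv K}}_2\le\lambda$, and apply it to any vector, in $O^*((n+M)M^{0.841})$ time.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:approx} with both ridge parameters equal to $\mu=\lambda M^{3/13}$, with $\epsilon=\frac12M^{-3/13}$, and with $\tau_i=\bv K_{i,i}/\mu$. The error is at most $2\epsilon\mu=\lambda$. With $x=M^{10/13}$ we have $s=O(x)$ and $q=O(x^{0.6})$. By \eqref{eq:mm}, the cost is $O^*((n+x)x^{1.0924}+x^{2.372})$.
\end{proof}

For the Gaussian kernel at constant error, this removes the assumption of \cite{IKSW25} and lowers their exponent of $n$, at the price of a worse polynomial dependence on the dimension.

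\subsection{Recursive preconditioning}
Unlike a low-rank approximation, $\tilde{\bv K}+\lambda\bv I$ has no evident direct solver, and the $\sqrt{\norm{\bv K}_2/\lambda}$ iterations of conjugate gradient would be too many. We instead precondition with the approximation for a larger ridge. Raising the ridge by a factor $\kappa$ costs $O(\sqrt\kappa)$ iterations, but it makes each product cheaper by more than that factor.

\begin{theorem}[Main Result]\label{thm:main}
Let $\bv K\in\R^{n\times n}$ be given by a kernel circuit. Let $\lambda>0$, let $\epsilon,\delta\in(0,1)$, and let $M=1+\tr(\bv K)/(\epsilon^2\lambda)$. Set $\gamma=0.626$ if the circuit is product-free and $\gamma=0.864$ otherwise. With probability at least $1-\delta$, we can construct a PSD matrix $\tilde{\bv K}$ satisfying \eqref{eq:goal} and a symmetric matrix $\bv Z$ satisfying
\begin{align*}
(1-\epsilon)(\bv K+\lambda\bv I)^{-1}\preceq\bv Z\preceq(1+\epsilon)(\bv K+\lambda\bv I)^{-1}.
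\end{align*}
Both are represented implicitly. Constructing them, and applying either one to a vector, takes $O^*((n+M)M^\gamma)$ time.
\end{theorem}

\begin{proof}
\textbf{The approximation.} Make the circuit disjoint by Lemma \ref{lem:disjoint}, and use Theorem \ref{thm:approx} with $\tau_i=\bv K_{i,i}/\mu$. In the product-free case take $\mu=\epsilon^2\lambda M^{1/2}$, so that $r,q=O(M^{1/2})$. Otherwise take $\mu=\epsilon^2\lambda M^{2/3}$, so that $s=O(M^{1/3})$ and $r,q=O(M^{2/3})$. Split the dimension $n$ into blocks of length $\lceil M\rceil$. By \eqref{eq:mm}, each block costs $O(M^{3.2501/2})$ or $O(M^{2\cdot2.7947/3})$ respectively. So $\MM(r,n,q)=O((n+M)M^\gamma)$, and the construction time obeys the same bound.

\medskip\noindent\textbf{One preconditioning step.} Suppose that $\bv A$ and $\bv Z'$ are positive definite and that $\bv Z'\bv A$ has its eigenvalues in a known interval $[a,b]$. Chebyshev approximation gives a polynomial $P$ of degree $O(\sqrt{b/a}\log(2/\xi))$ with $|xP(x)-1|\le\xi$ on $[a,b]$. The matrix $P(\bv Z'\bv A)\bv Z'$ is symmetric, and
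\begin{align}\label{eq:cheb}
(1-\xi)\bv A^{-1}\preceq P(\bv Z'\bv A)\bv Z'\preceq(1+\xi)\bv A^{-1}.
\end{align}

\medskip\noindent\textbf{The recursion.} Let $\lambda_j=\kappa^j\lambda$ for a constant $\kappa$ chosen below, and let $J\ge0$ be the first index with $\lambda_J\ge\tr(\bv K)$. We construct symmetric matrices $\bv Z_j$ with
\begin{align}\label{eq:chain}
\tfrac13(\bv K+\lambda_j\bv I)^{-1}\preceq\bv Z_j\preceq3(\bv K+\lambda_j\bv I)^{-1},
\end{align}
starting from $\bv Z_J=\bv I/\lambda_J$. For $j<J$, let $\bv A_j=\tilde{\bv K}_j+\lambda_j\bv I$, where $\tilde{\bv K}_j$ satisfies \eqref{eq:goal} with ridge $\lambda_j$ and error $1/2$. Since $\bv K+\lambda_j\bv I\preceq\bv K+\lambda_{j+1}\bv I\preceq\kappa(\bv K+\lambda_j\bv I)$, the eigenvalues of $\bv Z_{j+1}\bv A_j$ lie in $[1/(6\kappa),9/2]$. Applying \eqref{eq:cheb} with $\xi=1/2$ defines a $\bv Z_j$ that satisfies \eqref{eq:chain}.

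One product with $\bv Z_j$ uses at most $c'\sqrt\kappa$ products with each of $\bv A_j$ and $\bv Z_{j+1}$, for a universal constant $c'$. By the first part of the proof, a product with $\bv A_j$ costs
\begin{align*}
O^*\big((n+M)(\tr(\bv K)/\lambda_j)^\gamma\big)\le\kappa^{-j\gamma}\cdot O^*((n+M)M^\gamma).
\end{align*}
The bound on the right with $j=J$ also covers a product with $\bv Z_J$, because $\kappa^J\le\kappa M$. Since $\gamma>1/2$, we can fix $\kappa$ so that $c'\sqrt\kappa\le\kappa^\gamma/2$. The total work at level $j$ then decreases geometrically in $j$, and a product with $\bv Z_0$ costs $O^*((n+M)M^\gamma)$.

Finally, let $\bv A=\tilde{\bv K}+\lambda\bv I$, with $\tilde{\bv K}$ built for error $\epsilon/4$. Define $\bv Z$ by \eqref{eq:cheb} with $\bv Z'=\bv Z_0$ and $\xi=\epsilon/4$. This uses $O(\log(2/\epsilon))$ products with $\bv A$ and $\bv Z_0$, and it gives the stated accuracy. We give each of the $J+1=O(\log 2M)$ constructions failure probability $\delta/(J+1)$.
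\end{proof}

\section{Hardness with one subtraction}\label{sec:hard}
Our algorithm uses the fact that every gate is PSD. We now show that positivity of the output alone does not suffice. In the Orthogonal Vectors (OV) problem we are given two lists of $n/2$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$, and must decide whether some vector in the first list is orthogonal to some vector in the second. Under randomized SETH, this cannot be done in $O(n^{2-c})$ time for any $c>0$ \cite{Wil05}.

\begin{theorem}[Lower bound]\label{thm:hard}
Let $\bv K=\bv K_+-\bv K_-$, where $\bv K_+$ and $\bv K_-$ are given by product-free circuits of width $1$ and size $O(\log^2n)$. Suppose that $\bv K$ is promised to be PSD with unit diagonal. Assume randomized SETH and let $c>0$. Then no algorithm can, with probability $2/3$ and in $O(n^{2-c})$ time, construct a symmetric $\tilde{\bv K}$ that satisfies \eqref{eq:goal} for $\lambda=1$ and $\epsilon=1/20$ and that can be applied to a vector in $O(n^{2-c})$ time.
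\end{theorem}
\begin{proof}
Let $\bv x_1,\ldots,\bv x_n$ be the vectors of an OV instance. Give each an extra coordinate $x_{i0}$, equal to $1$ on the first list and $-1$ on the second. For $\bv w\in\{0,1\}^n$ define
\begin{align*}
\bv K_{i,j}=\mathbf 1[i=j]+\frac{w_iw_j}{4}\prod_{l=0}^d(1-x_{il}x_{jl}).
\end{align*}
The second term is $1/2$ when $i$ and $j$ form an orthogonal pair from different lists with $w_i=w_j=1$. Otherwise it is $0$.

Let $\bv D_l=\diag(x_{1l},\ldots,x_{nl})$. Start from $(\bv A,\bv B)=(\frac14\bv{ww}^T,\bv 0)$, and for each $l$ replace this pair by $(\bv A+\bv D_l\bv B\bv D_l,\ \bv B+\bv D_l\bv A\bv D_l)$. At the end, $\bv K=(\bv I+\bv A)-\bv B$. The identity is an equality kernel, which has a product-free circuit of size $O(\log n)$ (Appendix \ref{app:circuits}). So $\bv K$ has the required form.

If no orthogonal pair survives $\bv w$, then $\bv K=\bv I$ and $\norm{\tilde{\bv K}+\bv I}_2\le2.1$. If exactly one survives, then $\bv K$ is PSD with norm $3/2$, and $\norm{\tilde{\bv K}+\bv I}_2\ge2.375$. The power method distinguishes these cases with $O(\log n)$ products. A majority vote over $O(\log n)$ runs reduces the error probability to $1/n$.

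Draw $\bv w$ at random, with rate $2^{-a}$ on the first list and $2^{-b}$ on the second. Do this $O(1)$ times for every $0\le a,b\le\log_2n$. Stop any run that exceeds its time bound, and accept if any test reports a large norm. If there is no orthogonal pair, the promise always holds and we reject with high probability. If there is one, then for some $a$, with probability at least $1/(2e)$, exactly one vector of the first list that has a partner survives. For some $b$, exactly one of its partners then survives with probability at least $1/(2e)$. Reusing each sample of the first list for all $b$, we accept with probability at least $2/3$. This solves OV in $\tilde O(n^{2-c})$ time.
\end{proof}

The function in this proof is PSD on the given data but not on its whole domain. We leave open whether Theorem \ref{thm:main} extends to polynomial kernels that are PSD everywhere but whose small circuits need subtraction. We also leave open whether the dependence on the degree can be made logarithmic.

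\appendix

\section{Circuits for standard kernels}\label{app:circuits}
Here we verify the entries of Table \ref{tab:kernels}. Objects with fewer than $p$ parts are padded with zero features. Any of these kernels can be normalized with one more mix.

\subsection{Strings, graphs, paths and tensor trains}
Given diagonal matrices $\bv D_1,\ldots,\bv D_a$ and a block diagonal matrix $\bv P$, set
\begin{align*}
\bv K_1=\sum_{\sigma=1}^a\bv D_\sigma\bv{11}^T\bv D_\sigma,\qquad\bv K_t=\sum_{\sigma=1}^a\bv D_\sigma\bv P\bv K_{t-1}\bv P^T\bv D_\sigma,
\end{align*}
and finish with a mix that sums $\bv K_L$ over parts. This circuit is product-free and has size $O(aL)$. Its feature indexed by $(\sigma_1,\ldots,\sigma_L)$ is $\bv 1^T\bv D_{\sigma_L}[i]\bv P[i]\cdots\bv P[i]\bv D_{\sigma_1}[i]\bv 1$ at point $i$.
\begin{itemize}
\item Let $\bv D_\sigma$ indicate the positions that hold letter $\sigma$, and let $\bv P[i]_{u,v}=\theta^{u-v}\mathbf 1[v<u]$. Up to scaling, this is the gapped subsequence kernel \cite{LSS02}.
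\item Let $\bv D_\sigma$ indicate the vertices with label $\sigma$, and let $\bv P[i]$ be the adjacency matrix of graph $i$. This counts pairs of walks with equal label sequences \cite{GFW03}.
\item Let $\bv D_\sigma$ hold coordinate $\sigma$ of the increments of a path, and let $\bv P[i]_{u,v}=\mathbf 1[v<u]$. This is level $L$ of the discrete signature kernel \cite{KO19}.
\item Let $p=1$ and $\bv P=\bv I$, and let $\bv D_\sigma$ hold coordinate $\sigma$ of the data. This is $\langle\bv x_i,\bv x_j\rangle^L$.
\end{itemize}
Nonnegative combinations of the levels $t\le L$ need $O(L)$ more gates. More generally, the recursion $\bv K_t=\sum_\sigma\bv L_{t,\sigma}\bv K_{t-1}\bv L_{t,\sigma}^T$ computes the Gram matrix of $n$ arbitrary tensor trains of bond dimension $p$, with cores $\bv L_{t,\sigma}[i]$.

\subsection{Trees and images}
The kernel of \cite{CD01} counts the common fragments of two binary parse trees, giving weight $\theta^t$ to a fragment with $t$ productions. Let $\bv D_\sigma$ indicate the nodes with production $\sigma$. Let $\bv P_1$ and $\bv P_2$ select the left and right child of each node, with zero rows at preterminals. Put $\bv X_{j,0}=\bv{11}^T$, and for $1\le t\le p$ define
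\begin{align*}
\bv C_t=\theta\sum_\sigma\bv D_\sigma\Big(\sum_{t_1+t_2=t-1}\bv X_{1,t_1}\circ\bv X_{2,t_2}\Big)\bv D_\sigma,\qquad\bv X_{j,t}=\bv P_j\bv C_t\bv P_j^T .
\end{align*}
Then $\bv C_t$ is the weighted count of common fragments with $t$ productions, rooted at each pair of nodes. The kernel is $\sum_t\bv C_t$, summed over parts. By induction, $\bv C_t$ has degree $t+1$.

For convolutional kernels on images the parts are pixels. Forming patches is a sum of shifts, and shifts and average pooling are mixes. A polynomial nonlinearity with nonnegative coefficients uses sums and products. The degree of the circuit is at most the product of the degrees of the layers.

\subsection{Equality and Gaussian kernels}
Let $p=1$, and give the points labels $j_1,\ldots,j_n$. After sorting, we may assume that the labels have $\lceil\log_2n\rceil$ bits. To multiply a gate entrywise by the equality kernel $\mathbf 1[j_i=j_{i'}]$, apply $\bv A\mapsto\bv{DAD}+(\bv I-\bv D)\bv A(\bv I-\bv D)$ once per bit, where the diagonal matrix $\bv D$ holds that bit of every label. This uses $O(\log n)$ sums and mixes.

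After rescaling the data, the Gaussian kernel is a product of $d$ factors $e^{-(x-y)^2/2}$. For an integer $R\ge1$ let $h=R^{-1/2}$, and for $j\in\mathbb Z$ let $\phi_j(x)=(2h^2/\pi)^{1/4}e^{-(x-jh)^2}$. By Poisson summation,
\begin{align*}
\sum_j\phi_j(x)\phi_j(y)=e^{-(x-y)^2/2}\Big(1+2\sum_{t\ge1}e^{-\pi^2t^2R/2}\cos\frac{\pi t(x+y)}{h}\Big).
\end{align*}
Set $\phi_j(x)$ to zero when $|x-jh|>\sqrt R$. Since $h\sum_je^{-(y-jh)^2}=O(1)$, the sum remains within $O(e^{-R})$ of $e^{-(x-y)^2/2}$. Each $x$ now has at most one nonzero feature in each residue class modulo $2R+1$. So the sum consists of $2R+1$ terms of the form $f(x)f(y)\mathbf 1[j(x)=j(y)]$, and multiplying a gate by it takes $O(R\log n)$ sums and mixes.

Treat the coordinates one after another, with $R=O(\log(2d+nd/(\epsilon\lambda)))$. This gives a product-free circuit of size $O(dR\log n)$ for a matrix $\hat{\bv K}$ with $\tr(\hat{\bv K})\le2n$ and $\norm{\hat{\bv K}-\bv K}_2\le\epsilon\lambda/4$. So Theorem \ref{thm:main} and Corollary \ref{cor:add} apply to $\bv K$ after adjusting constants, with no bound on the diameter of the data. Here we count exponentials and floors as unit cost operations.

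\section{Applications to learning tasks}\label{app:learning}
Let $\bv A=\bv K+\lambda\bv I$, and let $M$ and $\gamma$ be as in Theorem \ref{thm:main}.

\subsection{Kernel ridge regression}
The objective $\norm{\bv{Kc}-\bv y}_2^2+\lambda\bv c^T\bv{Kc}$ is minimized at $\bs\alpha=\bv A^{-1}\bv y$. Its minimum is $\mathrm{OPT}=\lambda\bv y^T\bv A^{-1}\bv y$, and the fitted values are $\bv K\bs\alpha=\bv y-\lambda\bs\alpha$.

\begin{theorem}[Kernel Ridge Regression Bound]
With probability at least $1-\delta$, in $O^*((n+M)M^\gamma)$ time we can compute $\tilde{\bs\alpha}$ such that
\begin{align*}
\norm{\tilde{\bs\alpha}-\bs\alpha}_{\bv A}\le\epsilon\norm{\bs\alpha}_{\bv A},\qquad|\lambda\bv y^T\tilde{\bs\alpha}-\mathrm{OPT}|\le\epsilon\,\mathrm{OPT},\qquad\norm{(\bv y-\lambda\tilde{\bs\alpha})-\bv K\bs\alpha}_2^2\le\epsilon^2\,\mathrm{OPT}.
\end{align*}
\end{theorem}
\begin{proof}
Take $\tilde{\bs\alpha}=\bv{Zy}$. The first two bounds follow from $\norm{\bv A^{1/2}\bv Z\bv A^{1/2}-\bv I}_2\le\epsilon$. For the third, $\lambda^2\norm{\tilde{\bs\alpha}-\bs\alpha}_2^2\le\lambda\norm{\tilde{\bs\alpha}-\bs\alpha}_{\bv A}^2\le\epsilon^2\lambda\norm{\bs\alpha}_{\bv A}^2=\epsilon^2\,\mathrm{OPT}$.
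\end{proof}

\subsection{Gaussian process prediction}
Now let the $n$ points consist of training points (block $1$) and test points (block $2$), with labels $(\bv y_1,\bv y_2)\sim\mathcal N(\bv 0,\bv A)$. The optimal predictor of $\bv y_2$ is $\bv{By}_1$, where $\bv B=\bv A_{21}\bv A_{11}^{-1}$. Its error has covariance $\bs\Sigma=\bv A_{22}-\bv B\bv A_{12}\succeq\lambda\bv I$.

\begin{theorem}[Prediction Bound]
Let $\epsilon\le1/2$. With probability at least $1-\delta$, in $O^*((n+M)M^\gamma)$ time we can construct and apply a linear predictor $\tilde{\bv B}$ such that $\bv y_2-\tilde{\bv B}\bv y_1$ has covariance at most $(1+9\epsilon^2)\bs\Sigma$. In particular, the mean squared error at every test point is within a factor $1+9\epsilon^2$ of optimal.
\end{theorem}
\begin{proof}
Let $\tilde{\bv A}=\tilde{\bv K}+\lambda\bv I$ satisfy \eqref{eq:goal} on all $n$ points, and let $\hat{\bv B}=\tilde{\bv A}_{21}\tilde{\bv A}_{11}^{-1}$. Put $\bv P=[-\bv B,\ \bv I]$ and $\bv J=[\bv I,\ \bv 0]^T$. Then $\bv{PAJ}=\bv 0$, $\bv{PAP}^T=\bs\Sigma$ and $\bv P\tilde{\bv A}\bv J=(\hat{\bv B}-\bv B)\tilde{\bv A}_{11}$. So $\bs\Sigma^{-1/2}(\hat{\bv B}-\bv B)\bv A_{11}^{1/2}$ equals
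\begin{align*}
\big(\bs\Sigma^{-1/2}\bv P\bv A^{1/2}\big)\big(\bv A^{-1/2}(\tilde{\bv A}-\bv A)\bv A^{-1/2}\big)\big(\bv A^{1/2}\bv J\bv A_{11}^{-1/2}\big)\big(\bv A_{11}^{1/2}\tilde{\bv A}_{11}^{-1}\bv A_{11}^{1/2}\big).
\end{align*}
The four factors have norms at most $1$, $\epsilon$, $1$ and $2$.

Use \eqref{eq:cheb}, with the preconditioner $\bv Z_0$ for the training points, to approximate $\tilde{\bv A}_{11}^{-1}$ to relative error $\xi=\epsilon/\sqrt{3M}$. Let $\tilde{\bv B}$ be $\tilde{\bv A}_{21}$ times this approximation. Since $\norm{\tilde{\bv A}_{21}\tilde{\bv A}_{11}^{-1/2}}_2^2\le\norm{\tilde{\bv A}}_2\le\frac32\lambda M$,
\begin{align*}
\norm{\bs\Sigma^{-1/2}(\tilde{\bv B}-\hat{\bv B})\bv A_{11}^{1/2}}_2\le\lambda^{-1/2}\cdot\sqrt{3\lambda M/2}\cdot\xi\cdot\sqrt2=\epsilon .
\end{align*}
Hence $(\tilde{\bv B}-\bv B)\bv A_{11}(\tilde{\bv B}-\bv B)^T\preceq9\epsilon^2\bs\Sigma$. The theorem follows because $\bv y_2-\bv{By}_1$ is independent of $\bv y_1$.
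\end{proof}

\end{document}
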